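# Implicit bias of shallow ReLU networks on orthogonal inputs at finite initialisation scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** For orthogonal inputs, gradient flow on a one-hidden layer ReLU network is known to select the interpolator of minimum norm when the width is exponential in the sample size $n$ and the initialisation vanishes. This article determines the implicit bias at non-vanishing scales. A width $m\gg\ln n$ and a mean-field initialisation already yield the minimum norm predictor, up to a vanishing relative error in uniform norm. We give an asymptotically exact formula for the learned parameter norm, and deduce the precise scale at which it becomes minimal. We also exhibit a freezing transition: at polynomial width, too small an initialisation increases the norm and destroys the bias.

## 1 Introduction

A neural network can usually fit its training set in many ways, and the optimisation algorithm decides among them. For regression with ReLU networks, Boursier, Pillaud-Vivien and Flammarion (2022) identified this choice when the inputs are orthogonal. As the initialisation scale $\lambda$ tends to $0$, gradient flow returns an interpolator of minimum $\ell_2$ norm. Their theorem needs, for each sign, a neuron that is initially active on all labels of that sign, and hence an exponential width. We study what is learned when the width is moderate and $\lambda$ is not sent to $0$ first.

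**Global convergence.** Dana, Bach and Pillaud-Vivien (2025) proved that a width of order $\ln n$ suffices to reach zero loss on weakly correlated inputs, at any scale. They do not identify the interpolator.

**Implicit bias at moderate width.** Exact minimality of the norm is out of reach below exponential width (Boursier et al., 2025). The closest work to ours is that of Town et al. (2026). For $\ln n\lesssim m\ll2^{n/2}$ and $\lambda\to0$, they show that neurons are recruited one at a time and that the learned norm is within a constant factor of the minimum. At the scales of our main theorem, many neurons grow together, and the outcome is different.

**Scale of initialisation.** The bias at finite scale is known for several linear models and for a single leaky ReLU neuron (Woodworth et al., 2020; Azulay et al., 2021). For orthogonal inputs, Boursier et al. (2022) estimate that their analysis requires $\lambda\le e^{-\Theta(n)}/\sqrt m$, and report that larger scales seem to give the minimum norm as well. We show that, for large $n$, an exponentially small scale is necessary for this.

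**Competition between neurons.** Near the origin, the neurons grow exponentially at independent random rates. Their relative sizes therefore behave like the Gibbs weights of the random energy model of Derrida (1981). We control these weights with the truncation argument of Chatterjee and Diaconis (2018) for importance sampling. Most of our work consists in carrying this information through the non-linear part of training.

### 1.1 Main contributions

- We prove that the learned predictor approaches the minimum norm predictor, and we compute the learned norm, under an explicit condition on width and scale (Theorem 1).
- For the predictor, this reduces the required width from exponential to any $m\gg\ln n$. The squared norm is then $\sqrt2$ times the minimum, and no scale does better at subexponential width (Corollary 1).
- At the widths of Boursier et al. (2022), the norm is asymptotically minimal if and only if $\lambda\sqrt{md}=e^{-\omega(n)}$ (Corollary 2). We also recover their limit $\lambda\to0$ without their condition on the norms of the two classes (Corollary 3).
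- At polynomial width, we locate a freezing threshold and prove that the bias fails a logarithmic factor beyond it (Theorem 2).

### 1.2 Notations

We write $\sigma(z)=\max(z,0)$, applied entrywise to vectors, and $\|h\|_\infty=\sup_{\|x\|\le1}|h(x)|$. The positive constants $c,C$ may change between lines and, unless stated otherwise, depend only on the constant $B$ below. We write $A\asymp A'$ for $cA'\le A\le CA'$. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Proofs are in the Appendix.

## 2 Setup and preliminaries

### 2.1 Network and training loss

**Model.** Given $(x_k,y_k)_{k\le n}$ in $\mathbb R^d\times\mathbb R$, let
$$h_\theta(x)=\sum_{j=1}^m a_j\sigma(\langle w_j,x\rangle),\qquad L(\theta)=\frac1{2n}\sum_{k=1}^n(h_\theta(x_k)-y_k)^2 .$$
The two classes are $I_\pm=\{k:\pm y_k>0\}$, of sizes $n_\pm$. Fix an arbitrary $B\ge2$.

**Assumption 1.** The inputs are orthonormal, $1/B\le|y_k|\le B$ for all $k$, and $n_\pm\ge n/B$.

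Let $v_\pm=\sum_{k\in I_\pm}|y_k|x_k$ and $Y_\pm=\|v_\pm\|$. By Proposition 1 of Boursier et al. (2022), the minimum of $\frac12\|\theta\|^2$ over interpolators is $Y_++Y_-$, and every minimiser represents
$$h^*(x)=\sigma(\langle v_+,x\rangle)-\sigma(\langle v_-,x\rangle).$$
This interpolator also has minimum variation norm. We measure the bias in parameter space and in function space by
$$\mathsf N(\theta)=\frac{\|\theta\|^2}{2(Y_++Y_-)},\qquad \mathsf E(\theta)=\frac{\|h_\theta-h^*\|_\infty}{\|h^*\|_\infty},$$
where $\|h^*\|_\infty=\max(Y_+,Y_-)\asymp\sqrt n$.

**Gradient flow.** Put $w_{jk}=\langle w_j,x_k\rangle$ and $r_k=1-h_\theta(x_k)/y_k$. With time accelerated by $n$, the flow is
$$\dot a_j=\sum_ky_kr_k\,\sigma(w_{jk}),\qquad \dot w_j=a_j\sum_ky_kr_k\,\mathbf 1_{w_{jk}>0}\,x_k. \tag{1}$$
As in Dana et al. (2025) and Town et al. (2026), a preactivation $w_{jk}$ that reaches $0$ stays there. This mirrors gradient descent with $\sigma'(0)=0$. The solution is then unique, since it solves a polynomial ODE between at most $mn$ switches. It is global, since the loss decreases and $\|\dot\theta\|\le\sqrt{2nL(\theta)}\,\|\theta\|$.

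### 2.2 Preliminary properties and initialisation

We draw independently $w_j(0)\sim\mathcal N(0,\lambda^2I_d)$ and uniform signs $s_j$, and set $a_j(0)=s_j\|w_j(0)\|$. Balancedness is preserved: $a_j=s_j\|w_j\|\neq0$ at all times (Boursier et al., 2022, Lemma 1). We parametrise the scale by
$$\ell=\ln\frac{\sqrt n}{md\lambda^2}.$$
Up to an additive constant, this is the logarithm of the ratio between the minimal and the initial squared norms. The data, $d$, $m$ and $\lambda$ may all depend on $n$.

**Assumption 2.** As $n\to\infty$, we have $m/\ln n\to\infty$, $m\le e^{Bn}$ and $\ell/\sqrt{\ln(mn)}\to\infty$.

At polynomial width, this includes the mean-field scale $\lambda=1/\sqrt{md}$, for which $\ell=\frac12\ln n$.

## 3 Convergence and implicit bias characterisation

### 3.1 Main result

For each sign, let
$$\psi_\pm(\beta)=\sum_{k\in I_\pm}\ln\frac{1+e^{\beta y_k^2}}2 .$$
Define an inverse temperature $\beta_\pm>0$ and an entropy $H_\pm$ by
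$$\beta_\pm\psi_\pm'(\beta_\pm)+\psi_\pm(\beta_\pm)=\ell,\qquad H_\pm=\beta_\pm\psi_\pm'(\beta_\pm)-\psi_\pm(\beta_\pm).$$
The first equation has a unique solution, because its left side increases from $0$ to $\infty$.

**Theorem 1.** *Let Assumptions 1 and 2 hold and fix $\varepsilon\in(0,1)$. Suppose that, for each sign,*
$$\text{(a)}\ \ H_\pm\le(1-\varepsilon)\ln\frac m{\ln n}\qquad\text{or}\qquad\text{(b)}\ \ \frac m{2^{n_\pm}}\to\infty. \tag{2}$$
*Then w.h.p. the flow converges to some $\theta^\infty$ with $L(\theta^\infty)=0$. Moreover, in probability,*
$$\mathsf E(\theta^\infty)\to0\qquad\text{and}\qquad \frac12\|\theta^\infty\|^2=(1+o(1))\sum_\pm\Big(\sum_{k\in I_\pm}y_k^2\big(1+e^{-\beta_\pm y_k^2}\big)\Big)^{1/2}. \tag{3}$$
*Finally, no neuron ever becomes macroscopic: $\sup_t\max_ja_j(t)^2/\sqrt n\to0$ in probability.*

To make (2) explicit, let
$$\kappa=\min_\pm\ Y_\pm^2\Big(\sum_{k\in I_\pm}y_k^4\Big)^{-1/2}\asymp\sqrt n.$$
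For labels $\pm1$, we have $\kappa=\min_\pm\sqrt{n_\pm}$. In Corollaries 1 and 2 and in Theorem 2, Assumptions 1 and 2 are in force and limits are in probability.

**Corollary 1 (Moderate width).** *Suppose that $\ln m=o(n)$. If $\ell\le(1-\varepsilon)\kappa\sqrt{8\ln(m/\ln n)}$, then*
$$\mathsf E(\theta^\infty)\to0\qquad\text{and}\qquad\mathsf N(\theta^\infty)\to\sqrt2 .$$
*Furthermore, whatever $\lambda>0$, any interpolator reached by the flow has $\mathsf N\ge\sqrt2-o(1)$.*

**Corollary 2 (Scale for minimum norm).** *Suppose that $m/2^{\max(n_+,n_-)}\to\infty$. Then $\mathsf E(\theta^\infty)\to0$, and*
$$\mathsf N(\theta^\infty)\to1\iff\ell/n\to\infty,\qquad\quad\mathsf N(\theta^\infty)\to\sqrt2\iff\ell/n\to0 .$$
*The condition $\ell/n\to\infty$ remains necessary for $\mathsf N(\theta^\infty)\to1$ without this hypothesis on $m$.*

The deterministic part of the proof also applies to a fixed dataset.

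**Corollary 3 (Vanishing scale).** *Fix orthonormal inputs, non-zero labels of both signs, the signs $s_j$ and the vectors $w_j(0)/\lambda$. Suppose that for each sign, some neuron of that sign is initially active on its whole class. Then the flow converges to zero loss for small $\lambda$, and $\lim_{\lambda\to0}\theta^\infty$ exists and is an interpolator of minimum norm. The case $Y_+=Y_-$ is allowed.*

Our second theorem shows that an upper bound on $\ell$ is needed in Corollary 1.

**Theorem 2.** *Suppose that $m\le n^B$, and let $\ell_c=\kappa\sqrt{8\ln m}$.*

1. *If $\ell\ge(1+\varepsilon)\ell_c$, then $\sup_t\max_ja_j(t)^2/\sqrt n$ is bounded away from $0$ in probability.*
2. *If $\ell/(\ell_c\ln n)\to\infty$, then w.h.p. the flow converges to an interpolator with*
$$\mathsf E(\theta^\infty)\ge\tfrac12-o(1)\qquad\text{and}\qquad\mathsf N(\theta^\infty)\ge1+\tfrac1{\sqrt2}-o(1).$$

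**Sketch of proof.** The two classes decouple after a short time. Each neuron then grows at a rate equal to the norm of the labels of its class on which it is active. Under (2), the mass is shared by many neurons with nearly uncorrelated activation patterns, and a fraction close to $p_k=(1+e^{-\beta y_k^2})^{-1}$ of it is active on a typical $x_k$. Such a population evolves like one linear neuron trained on the inputs $\sqrt{p_k}\,x_k$. The squared norm of that neuron converges to $(\sum_ky_k^2/p_k)^{1/2}$, which gives (3). Beyond $\ell_c$, the fastest neurons take a macroscopic share of the mass and this averaging stops.

### 3.2 Discussion

**Two forms of implicit bias.** In the theorem of Boursier et al. (2022), the predictor $h^*$ and the minimum norm are obtained together. Their requirements turn out to be very different. The first needs only $m\gg\ln n$ and a mean-field scale, whereas the second needs both an exponential width and an exponentially small scale.

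**Smaller is not always better.** At polynomial width, decreasing $\lambda$ raises the norm ratio from $\sqrt2$ to at least $1+1/\sqrt2$. The limit studied by Town et al. (2026) is thus strictly worse than moderate scales for both $\mathsf N$ and $\mathsf E$.

**The freezing threshold.** When $\ln m\gg\ln\ln n$, the thresholds of Corollary 1 and Theorem 2(1) agree to first order. So $\ell_c$, including its constant, is where macroscopic neurons appear.

**Limitations.** We keep exact orthogonality, and our results are asymptotic. We study the solution of (1) without reactivation, whereas Boursier et al. (2022) allow all solutions. The error $\mathsf E$ compares predictors at the scale $\sqrt n$ and does not resolve differences of order one.

## 4 Fine dynamics description: competition and averaging

### 4.1 Additional notations

Fix a sign. Write $I,Y,\beta,\psi,H$ for the quantities of that class, and $J$ for the set of neurons of that sign. For $j\in J$ and $k\in I$, put
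$$q_k=\frac{y_k^2}{Y^2}\asymp\frac1n,\qquad u_j=\frac{|a_j|}{\sqrt Y},\qquad V_{jk}=\frac{\sqrt Y\,\sigma(w_{jk})}{|y_k|},\qquad\chi_{jk}=\mathbf 1_{w_{jk}(0)>0}.$$
For these variables, **time is multiplied by $Y$**. The columns of $V$ are $V_k\in\mathbb R^J$ and its rows are $V_{j\cdot}\in\mathbb R^I$. We equip $\mathbb R^I$ with $\langle f,g\rangle_q=\sum_kq_kf_kg_k$ and set $\rho_j=\|\chi_j\|_q$. Let $P_k(t)$ be the projection of $\mathbb R^J$ on the coordinates $\{j:V_{jk}(t)>0\}$, and let $P_k=P_k(0)$.

Let $\underline a_j$ be the norm of $w_j(0)$ after removing its coordinates along the inputs of the opposite class. Under Assumptions 1 and 2, w.h.p., for both signs and all indices,
$$\begin{gathered}\underline a_j\asymp|a_j(0)|\asymp\lambda\sqrt d,\qquad|w_{jk}(0)|\le C\lambda\sqrt{\ln(mn)},\qquad\sum_{j\le m}w_{jk}(0)^2\le Cm\lambda^2,\\ |J|\ge cm,\qquad P_k\ne0.\end{gathered}\tag{4}$$
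In particular, $u_j(0)^2\asymp e^{-\ell}/m$ and $\|V_k(0)\|^2\le Ce^{-\ell}$.

Apart from Lemma 3, the lemmas below are deterministic. They hold eventually along any sequence of problems satisfying Assumption 1, (4) and $\ell/\sqrt{\ln(mn)}\to\infty$, even if $n$ stays bounded.

### 4.2 Training dynamics

**Decoupling phase.** Neurons first switch off on the opposite class.

**Lemma 1.** *There is a time $1\le t_0\le C\sqrt{\ln(mn)}$ such that $|1-r_k|\le e^{-\ell/2}$ and $\dot V_k=r_kP_ku$ on $[0,t_0]$. For $t\ge t_0$, no neuron is active on the opposite class, and*
$$\dot u=\sum_kq_kr_kV_k,\qquad\dot V_k=r_kP_k(t)u,\qquad r_k=1-\langle u,V_k\rangle, \tag{5}$$
$$0\le u_j^2-\|V_{j\cdot}\|_q^2\le u_j(0)^2. \tag{6}$$

**Competition phase.** For a time $T$, define the Gibbs weights
$$\pi_j=e^{-\ell+2\rho_jT}/|J| .$$

**Lemma 2.** *Suppose that $\ell/2\le T\le3\ell/4$ and $\sum_j\pi_j\le2$. There is a constant $S_0$ such that:*

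1. *for all $t\geq 0$, $\ u_j(t)\le C\sqrt{\pi_j}\,e^{\rho_j(t-T)}$ and $V_{jk}(t)\le V_{jk}(0)+2\int_0^tu_j$;*
2. *for $t\le T$, $\ \|u(t)\|$ and all $\|V_k(t)\|$ are at most $Ce^{-(T-t)/2}$;*
3. *for $t\le T-S_0$, $\ r_k\ge\frac12$, $P_k(t)=P_k$ and $u_j(t)\ge c\sqrt{\pi_j}\,e^{\rho_j(t-T)}$.*

Given $T\in[\ell/2,3\ell/4]$ and $p\in[\frac12,1]^I$, we say that the weights *average to $p$* if
$$\sum_j\pi_j\le2,\qquad\min_k\sum_j\pi_j\chi_{jk}\ge c,\qquad\sup_{\|f\|_q\le1}\sum_j\pi_j\langle f,\chi_j-p\rangle_q^2=o(1). \tag{7}$$

**Lemma 3.** *Under the hypotheses of Theorem 1, there is a deterministic $T\in[\ell/2,3\ell/4]$ such that, w.h.p., the weights average to $p_k=(1+e^{-\beta y_k^2})^{-1}$ and $\max_j\pi_j=o(1)$.*

**Fitting phase.** The predictor of the class is encoded by
$$\Phi(f)=\Big\langle u,\sigma\Big(\sum_kq_kf_kV_k\Big)\Big\rangle .$$

**Lemma 4.** *If the weights average to $p$, then $(u,V)$ converges and all $r_k$ tend to $0$. The limit satisfies*
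$$\|u^\infty\|^4=\sum_k\frac{q_k}{p_k}+o(1),\qquad\sup_{\|f\|_q\le1}\big|\Phi^\infty(f)-\sigma(\langle f,\mathbf 1\rangle_q)\big|=o(1).$$

**Convergence phase.** The end of the trajectory is controlled by a local Polyak–Łojasiewicz argument, in the spirit of Chatterjee (2022) and Boursier et al. (2022). The second point below is a variant of the convergence theorem of Dana et al. (2025), with the explicit time bound needed for Theorem 2.

**Lemma 5.**

1. *Suppose that at some time $t'\ge t_0$ we have $\|u\|,\|V_k\|\le C_0$ and $|r_k|\le\delta$ for all $k$, with $\delta$ small enough in terms of $C_0$. Then $(u,V)$ converges, all $r_k$ tend to $0$, and $u$ and each $V_k$ move by at most $C(C_0)\delta$ after $t'$.*
2. *In all cases, $\|u\|^2\le3\sqrt n$ for $t\ge t_0$, and $\|r(t)\|_q\le\exp(-cn^{-3/2}(t-t_*))$ for $t\ge t_*=C\sqrt n(\ell+\ln m)$. In particular, the flow converges to zero loss.*

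## 5 Conclusion and perspectives

On orthogonal inputs, the interpolator selected by gradient flow is governed by a Gibbs measure on the neurons, whose temperature is set by the initialisation scale. When this measure is spread out, the predictor approaches $h^*$ and the norm is given by (3). Identifying the limit just beyond $\ell_c$ remains open, as does the extension to correlated inputs.

# Appendix

## A Main proofs

### A.1 Initialisation

Given the signs, $\underline a_j^2/\lambda^2$ and $a_j(0)^2/\lambda^2$ are chi-square variables with between $d/B$ and $d$ degrees of freedom. With $D$ degrees of freedom, the probability of being below $\delta D$ is at most $(e\delta)^{D/2}$. The probability of exceeding $CD$ is at most $2^{D/2}e^{-CD/4}$. Since $m\le e^{Bd}$, a union bound gives the first estimate in (4).

The second estimate follows from Gaussian tails. The third follows from the same chi-square bound with $D=m\gg\ln n$. Finally, $|J|\ge m/3$ w.h.p., and the probability that some $P_k$ vanishes is at most $n(3/4)^m$.

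### A.2 Phase 1: proof of Lemma 1

We use the time of (1). As long as all $|1-r_k|\le\frac12$, we have $|\dot a_j|\le2B\sqrt n\,|a_j|$ and $|\dot w_{jk}|\le2B|a_j|$. By (4) and $d\ge n$,
$$\|a\|\le C\lambda\sqrt{md}\,e^{2B\sqrt nt},\qquad\Big(\sum_jw_{jk}^2\Big)^{1/2}\le C\lambda\sqrt{md/n}\,e^{2B\sqrt nt}.$$
Cauchy–Schwarz gives $|1-r_k|\le Ce^{-\ell+4B\sqrt nt}$. Fix a large constant $C_1$ and let $\tau=C_1\sqrt{\ln(mn)/n}$. Since $\sqrt n\,\tau=o(\ell)$, a continuity argument gives $|1-r_k|\le e^{-\ell/2}$ on $[0,\tau]$.

On this interval, the active coordinates of $w_j$ in its own class increase. Hence $|a_j|\ge\underline a_j$. Its active coordinates in the opposite class decrease at speed at least $\underline a_j/(2B)$. By (4), they all vanish before $\tau$ if $C_1$ is large enough, and they then stay at $0$.

Set $t_0=Y\tau$. Substitution in (1) gives (5). After $t_0$, the vector $w_j-\sum_{k\in I}\sigma(w_{jk})x_k$ consists only of coordinates that have never moved, so its norm is at most $\|w_j(0)\|$. This proves (6). ∎

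The last observation also describes the predictor. For $\|x\|\le1$, set $f_k=\langle x_k,x\rangle/\sqrt{q_k}$, so that $\|f\|_q\le1$. Then, for $t\ge t_0$,
$$\Big|\sum_{j\in J}|a_j|\sigma(\langle w_j,x\rangle)-Y\Phi(f)\Big|\le Y\|u\|\,\|u(0)\|,\qquad\sum_{k\in I}|y_k|\langle x_k,x\rangle=Y\langle f,\mathbf 1\rangle_q. \tag{8}$$

### A.3 Phase 2: proof of Lemma 2

Before $t_0$, the opposite class contributes negatively to $\dot u_j$. After $t_0$, we have $r_k\le1$. At all times, $\sum_kq_kV_{jk}\le\rho_j\|V_{j\cdot}\|_q\le\rho_ju_j$. Therefore
$$\dot u_j\le\big(1+e^{-\ell/2}\mathbf 1_{t\le t_0}\big)\rho_ju_j,\qquad\dot V_{jk}\le2u_j .$$
Point 1 follows, since $t_0e^{-\ell/2}=o(1)$ and $u_j(0)\asymp\sqrt{\pi_j}\,e^{-\rho_jT}$.

For $t\le T$, separate the neurons with $\rho_j\ge\frac12$ from the others. This gives
$$\|u(t)\|^2\le Ce^{-(T-t)}+Ce^{-\ell+t}\le Ce^{-(T-t)}.$$
Integrating yields the bound on $V_k$, which proves point 2.

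Consequently $0\le1-r_k\le Ce^{-(T-t)}$ on $[t_0,T]$. For a large constant $S_0$, we get $r_k\ge\frac12$ until $T-S_0$, so no coordinate of $V$ switches off. Moreover, $\int_0^t\min_kr_k\ge t-C$ on this interval.

If $\rho_j=0$, the lower bound in point 3 follows from $|a_j|\ge\underline a_j$. Otherwise, let
$$\omega_j=\langle\mathbf 1,V_{j\cdot}(t)-V_{j\cdot}(0)\rangle_q/\rho_j,\qquad\underline u_j=\underline a_j/\sqrt Y\asymp u_j(0).$$
Both $V_{j\cdot}(0)$ and its increment are non-negative, so
$$u_j^2\ge\underline u_j^2+\|V_{j\cdot}(t)-V_{j\cdot}(0)\|_q^2\ge\underline u_j^2+\omega_j^2,\qquad\dot\omega_j\ge\rho_ju_j\min_kr_k .$$
Integration gives $u_j\ge\underline u_j\cosh\big(\rho_j\int_0^t\min_kr_k\big)\ge cu_j(0)e^{\rho_jt}$. ∎

### A.4 Gibbs weights: proof of Lemma 3

Condition on the signs, with $|J|\ge m/3$. The patterns $\chi_j$ are independent and uniform on $\{0,1\}^I$.

**First step: change of measure.** Put $\gamma=\beta Y^2$, $\bar\rho^2=\langle p,\mathbf 1\rangle_q\ge\frac12$ and $T=\gamma\bar\rho$. Then $\ell=\gamma\bar\rho^2+\psi(\beta)$. Convexity gives $\gamma/2\le\psi(\beta)\le\gamma\bar\rho^2$, whence
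$$\gamma\le\ell\le2\gamma,\qquad\ell/2\le T\le\ell/\sqrt2. \tag{9}$$
Let $Q$ be the product of the Bernoulli laws with parameters $p_k$. Its density with respect to the uniform law is $\Lambda(\chi)=\exp(\gamma\|\chi\|_q^2-\psi(\beta))$. Expanding a square shows that
$$\pi_j=\frac{\Lambda(\chi_j)\varphi(\chi_j)}{|J|},\qquad\varphi(\chi)=e^{-\gamma(\|\chi\|_q-\bar\rho)^2}\le1 .$$
Write $\beta_k=\beta y_k^2=\gamma q_k$ and $\vartheta(x)=1/(2+2\cosh x)$, so that $p_k(1-p_k)=\vartheta(\beta_k)$. Since $x\vartheta(x)\le\frac14$,
$$\mathbb E_Q[-\ln\varphi]\le2\gamma\operatorname{Var}_Q\big(\|\chi\|_q^2\big)=2\sum_kq_k\beta_k\vartheta(\beta_k)\le\tfrac12 .$$
Jensen's inequality, conditionally on $\chi_k=1$, gives
$$\mathbb E_Q[\varphi\chi_k]\ge p_ke^{-1/(2p_k)}\ge1/(2e).$$
As $\vartheta$ decreases on $\mathbb R_+$, we also have
$$\mathbb E_Q\ln\Lambda=H=\sum_k\int_0^{\beta_k}x\vartheta(x)\,dx,\qquad\operatorname{Var}_Q\ln\Lambda=\sum_k\beta_k^2\vartheta(\beta_k)\le2H. \tag{10}$$

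**Second step: truncation.** In case (a), let $M=\ln(m/\ln n)\to\infty$ and $G=\{\ln\Lambda\le(1-\varepsilon/2)M\}$. Chebyshev's inequality gives $Q(G^c)\le8/(\varepsilon^2M)$. On $G$,
$$\Lambda/|J|\le\zeta:=3e^{-\varepsilon M/2}/\ln n.$$
In case (b), let $G$ be the whole cube, on which $\Lambda/|J|\le\zeta:=3\cdot2^{|I|}/m$. In both cases $\zeta\to0$.

Let $\tilde\pi_j=\pi_j\mathbf 1_G(\chi_j)$. Then $\mathbb E\sum_j(\pi_j-\tilde\pi_j)\le Q(G^c)\to0$. The sum $\sum_j\tilde\pi_j$ has mean at most $1$ and variance at most $\zeta$. Hence, w.h.p., $\sum_j\pi_j\le2$ and $\max_j\pi_j=o(1)$.

**Third step: coverage.** For large $n$, the mean of $\sum_j\tilde\pi_j\chi_{jk}$ is at least $1/(2e)-Q(G^c)\ge\frac16$. In case (a), Chernoff's bound shows that this sum is below $\frac1{12}$ with probability at most $e^{-1/(48\zeta)}=o(1/n)$. A union bound over $k$ concludes.

In case (b), let $\chi^{(k)}$ be the pattern whose only zero is at $k$. It maximises $Q$ among the patterns with $\chi_k=0$. Thus
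$$\sum_k\operatorname{Var}\Big(\sum_j\pi_j(1-\chi_{jk})\Big)\le\sum_k\frac{\mathbb E_Q[\Lambda(1-\chi_k)]}{|J|}\le\zeta\sum_kQ(\chi^{(k)})\le\zeta .$$
By Chebyshev's inequality, all these sums and $\sum_j\pi_j$ are simultaneously within $o(1)$ of their means w.h.p. Subtracting gives the second condition in (7).

**Fourth step: decorrelation.** The supremum in (7) is the operator norm of $\sum_j\pi_j(\chi_j-p)^{\otimes2}$ for $\langle\cdot,\cdot\rangle_q$. Replacing $\pi$ by $\tilde\pi$ changes it by at most $\sum_j(\pi_j-\tilde\pi_j)$. The expected squared Hilbert–Schmidt norm of the resulting operator is
$$\mathbb E\sum_{i,j}\tilde\pi_i\tilde\pi_j\langle\chi_i-p,\chi_j-p\rangle_q^2\le\zeta+\mathbb E_{Q\otimes Q}\langle\chi-p,\chi'-p\rangle_q^2\le\zeta+\sum_kq_k^2 ,$$
which tends to $0$. ∎

### A.5 Convergence phase: proof of Lemma 5

Let $K_k=\|P_k(t)u\|^2$. From (5),
$$\dot r_k=-K_kr_k-\langle\dot u,V_k\rangle,\qquad\frac12\frac d{dt}\|r\|_q^2=-\sum_kq_kK_kr_k^2-\|\dot u\|^2. \tag{11}$$
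Suppose that $K_k\ge c$ and $\|V_k\|\le C$ for all $k$ on an interval starting at $t'$. Then $\|r\|_q$ decays at rate $c$, and $\|\dot u\|\le C\|r\|_q$. Integrating the first identity gives, on that interval,
$$\max_k|r_k(t)|\le\big(1+C^2(t-t')\big)e^{-c(t-t')}\max_k|r_k(t')|. \tag{12}$$

**First point.** While $\|u\|,\|V_k\|\le2C_0$ and $|r_k|\le\frac12$, Cauchy–Schwarz gives
$$K_k\ge(1-r_k)^2/\|V_k\|^2\ge1/(16C_0^2).$$
By (12), the residuals and the integrals of $\|\dot u\|$ and $\|\dot V_k\|$ are at most $C(C_0)\delta$. For small $\delta$, the assumed bounds therefore never fail.

**Second point.** Let $W_k=\|V_k\|^2$ and $g_k=\langle u,V_k\rangle$, so that $\dot W_k=2g_k(1-g_k)$. Since $u_j\ge\sqrt{q_k}V_{jk}$, we have $g_k\ge\sqrt{q_k}W_k$ and $K_k\ge q_kW_k$. By (11), $\|r\|_q\le\|r(t_0)\|_q\le1$, so $\|g\|_q\le2$. Then (6) gives
$$\|u\|^2\le1+\sum_kq_kW_k\le1+\sum_k\sqrt{q_k}\,g_k\le3\sqrt n .$$
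Whenever $W_k\le1/(12\sqrt n)$, it follows that $g_k\le\frac12$, and hence $\dot W_k\ge\sqrt{q_k}W_k$.

Since $P_k\neq0$ and $t_0\ge1$, the proof of Lemma 1 shows that $W_k(t_0)\ge ce^{-\ell}/m$. Thus $W_k\ge1/(12\sqrt n)$ and $K_k\ge cn^{-3/2}$ for all $t\ge t_*$, and (11) gives the stated decay. The speeds of $u$ and $V_k$ are at most $Cn\|r\|_q$, so they are integrable. ∎

### A.6 Fitting phase: proof of Lemma 4

Fix $S\ge S_0$ and $R\ge0$. In this proof, $c$ and $C$ do not depend on $S$ or $R$, while the terms $o(1)$ may. Put
$$t_1=T-S,\qquad b_1=\|u(t_1)\|,\qquad\alpha=u(t_1)/b_1,\qquad\hat p_k=\|P_k\alpha\|^2,$$
and let $\hat\rho^2=\langle\hat p,\mathbf 1\rangle_q$ and $\bar\rho^2=\langle p,\mathbf 1\rangle_q$. Eventually $t_1\ge t_0$.

**Preliminaries.** Taking $f=\mathbf 1$ in (7) gives $\sum_j\pi_j(\rho_j-\bar\rho)^2=o(1)$. Hence $\sum_j\pi_j|e^{-2\rho_jS}-e^{-2\bar\rho S}|=o(1)$. Lemma 2 and (7) then yield
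$$b_1\asymp e^{-\bar\rho S},\qquad\hat p_k\ge c,\qquad\alpha_j^2\le Ce^{2S}\pi_j.$$
So the last condition of (7) also holds with the weights $\alpha_j^2$. Under these weights, the mean of $\chi_j$ is $\hat p$. Splitting the second moment into squared bias and variance gives $\|\hat p-p\|_q=o(1)$, hence $\hat\rho=\bar\rho+o(1)$, and
$$\sup_{\|f\|_q\le1}\Big\|\sum_kq_kf_k(P_k-\hat p_k)\alpha\Big\|=o(1). \tag{13}$$

**First step: alignment at $t_1$.** Let $F=\int_0^{t_1}u$. Lemmas 1 and 2 give
$$\|V_k(t_1)-P_kF\|\le\|V_k(0)\|+\int_0^{t_1}|1-r_k|\,\|u\|\le Ce^{-3S/2}+o(1).$$
By (6),
$$|u_j(t_1)-\rho_jF_j|\le u_j(0)+\|V_{j\cdot}(t_1)-F_j\chi_j\|_q.$$
Summing squares, the vector $(u_j(t_1)-\rho_jF_j)_j$ has norm at most $Ce^{-3S/2}+o(1)$.

If $\rho_j\ge\frac12$, then $F_j^2\le C\pi_j$. The remaining $F_j^2$ sum to at most $Ce^{T-\ell}=o(1)$. Hence $\sum_j(\rho_j-\hat\rho)^2F_j^2=o(1)$, and
$$\max_k\|V_k(t_1)-P_ku(t_1)/\hat\rho\|\le Ce^{-3S/2}+o(1). \tag{14}$$

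**Second step: the effective neuron.** Define scalars $b$ and $z_k$ by
$$\dot b=\sum_kq_k\hat p_kz_k\bar r_k,\qquad\dot z_k=b\bar r_k,\qquad\bar r_k=1-\hat p_kbz_k,$$
with $b(t_1)=b_1$ and $z_k(t_1)=b_1/\hat\rho$. The identity $b^2=\sum_kq_k\hat p_kz_k^2$ is preserved. The variables $b$ and $z_k$ stay positive, because $z_k$ increases whenever $bz_k<1$.

Since $\dot b\le\hat\rho b$ and $\dot z_k\le b$, on $[t_1,T]$ we have
$$b,\ z_k\le b_1e^{\hat\rho(t-t_1)}/\hat\rho\le Ce^{-(T-t)/2}.$$
Enlarge $S_0$ so that $\bar r_k\ge1-Ce^{-(T-t)}\ge\frac12$ until $T-S_0$. On that interval, $\dot z_k\ge(1-Ce^{-(T-t)})\hat\rho\min_lz_l$. It follows that $\min_kz_k(T-S_0)\ge c$.

The identities (11) hold for this system, with $u,V_k,K_k$ replaced by $b,\ \hat p_kz_k,\ \hat p_kb^2$. Hence $\|\bar r\|_q\le1$, and
$$cb^4\le\sum_kq_k(\hat p_kbz_k)^2\le4 .$$
As $b$ is bounded, each $z_k$ increases whenever it is below a small constant. So $z_k\ge c$ and $b\ge c$ after $T-S_0$. In turn, $z_k$ decreases whenever it is above a large constant, so $z_k\le C$. Now (12) applies and gives
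$$\max_k|\bar r_k(T+R)|\le Ce^{-cR}. \tag{15}$$

**Third step: comparison.** Let
$$Z=\max\Big(\|u-b\alpha\|,\ \max_k\|V_k-z_kP_k\alpha\|\Big),\qquad\Gamma=\min\big(1,e^{-(T-t)/2}\big).$$
While $Z\le1$, the quantities $\|u\|,\|V_k\|,b,z_k$ are at most $C\Gamma$. Thus $|r_k|\le1+C\Gamma^2$ and $|r_k-\bar r_k|\le C\Gamma Z$. We decompose
$$\dot u-\dot b\alpha=\sum_kq_kr_k(V_k-z_kP_k\alpha)+\sum_kq_k(r_k-\bar r_k)z_kP_k\alpha+\sum_kq_k\bar r_kz_k(P_k-\hat p_k)\alpha,$$
$$\dot V_k-\dot z_kP_k\alpha=r_kP_k(t)(u-b\alpha)+(r_k-\bar r_k)bP_k(t)\alpha-\bar r_kb\,(P_k-P_k(t))\alpha .$$
The last term of the first line is $o(1)$ by (13).

The last term of the second line accounts for coordinates that have switched off. It vanishes before $T-S_0$. Afterwards $z_k\ge c$, and $V_k$ is zero on these coordinates, so $z_k\|(P_k-P_k(t))\alpha\|\le Z$. This term is therefore at most $C\Gamma^2Z$.

Both lines thus have norm at most $(1+C\Gamma^2)Z+o(1)$. Grönwall's lemma and (14) give
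$$\sup_{[t_1,T+R]}Z\le Ce^{S+CR}e^{-3S/2}+o(1)=Ce^{CR-S/2}+o(1),$$
provided that the right side is below $1$.

**Fourth step: the limit.** Let $\delta>0$ be small. Choose $R$ so that the bound (15) is at most $\delta$. Then take any $S$ large enough that $Z(T+R)\le\delta$ eventually. At time $T+R$, all norms are at most $C$ and all $|r_k|\le C\delta$, so Lemma 5(1) applies. With $b$ and $\bar r$ evaluated at $T+R$,
$$\begin{gathered}\|u^\infty-b\alpha\|\le C\delta,\qquad\Big\|V_k^\infty-\frac{P_k\alpha}{b\hat p_k}\Big\|\le C\delta,\\ b^4=\sum_k\frac{q_k(1-\bar r_k)^2}{\hat p_k}=\sum_k\frac{q_k}{p_k}+O(\delta)+o(1).\end{gathered} \tag{16}$$
Apply (13) to $(f_k/\hat p_k)_k$. Uniformly over $\|f\|_q\le1$,
$$\sum_kq_kf_kV_k^\infty=\langle f,\mathbf 1\rangle_q\,\alpha/b+O(\delta)+o(1).$$
Since $\alpha$ is a non-negative unit vector, $\Phi^\infty(f)=\sigma(\langle f,\mathbf 1\rangle_q)+O(\delta)+o(1)$. As $\delta$ is arbitrary, the lemma follows. ∎

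### A.7 Proofs of Theorem 1 and its corollaries

**Theorem 1.** By Section A.1 and Lemma 3, Lemma 4 applies to both classes w.h.p. The norm formula follows from $\frac12\|\theta\|^2=\sum_\pm Y_\pm\|u_\pm\|^2$, and $\mathsf E\to0$ follows from (8).

For the last claim, Lemma 2 gives $u_j\le Ce^R\max_i\sqrt{\pi_i}=o(1)$ until $T+R$. After that time, $u$ moves by at most $C\delta$, and $\delta$ is arbitrary. ∎

**Corollary 1.** By (9), (10) and $\vartheta\le\frac14$,
$$H\le\frac{\beta^2}8\sum_{k\in I}y_k^4\le\frac{\ell^2}{8\kappa^2}.$$
So condition (a) holds. Moreover $\beta\asymp\ell/n\to0$, and (3) gives $\mathsf N\to\sqrt2$.

At any scale, neurons of the opposite sign can only decrease $h_\theta(x_k)/y_k$. An interpolator reached by the flow therefore has $\langle u,V_k\rangle\ge1$ for all $k\in I$. Averaging with the weights $q_k$ gives
$$\|u\|^2\max_j\rho_j\ge1. \tag{17}$$
When $\ln m=o(n)$, Hoeffding's inequality shows that $\max_j|\rho_j^2-\frac12|=o(1)$ w.h.p. ∎

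**Corollary 2.** Condition (b) holds. The equivalences follow from (3) and $\beta_\pm\asymp\ell/n$.

For the last claim, suppose that $\mathsf N\to1$ while $\ell/n$ is bounded along a subsequence. By (17), $\max_j\rho_j\to1$ in probability for both signs. A pattern with $\|\chi\|_q^2\ge1-\delta$ has at most $B^4\delta|I|$ zeros. Counting these patterns and using a union bound forces $\ln m\ge(1-o(1))n_\pm\ln2$.

Along the subsequence, $\beta_\pm$ is bounded. Since $\int_0^\infty x\vartheta(x)\,dx=\ln2$, (10) gives $H_\pm\le(1-\varepsilon')n_\pm\ln2$ for some $\varepsilon'>0$. Hence (a) holds along the subsequence, and (3) keeps $\mathsf N$ away from $1$. This is a contradiction. ∎

**Corollary 3.** Here the constants may depend on the fixed problem, so Assumption 1 and (4) hold. Let $\lambda\to0$, and take $T=\ell/2$ and $p=\mathbf 1$. Call a neuron *full* if $\chi_j=\mathbf 1$. Full neurons have $\pi_j=1/|J|$, and the others have $\pi_j\to0$. So (7) holds, and Lemma 4 gives convergence to zero loss with $\mathsf N\to1$.

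By (16), $V_k^\infty-u^\infty\to0$, and the remaining coordinates of the $w_j$ are $O(\lambda)$. It thus suffices to show that $u^\infty$ has a limit.

For a full neuron, let $\Xi_j=u_j+\langle\mathbf 1,V_{j\cdot}\rangle_q$. On $[t_0,t_1]$, we have $\min_kr_k\le\dot\Xi_j/\Xi_j\le1$. Hence
$$\Xi_j(t_1)=\Xi_j(t_0)e^{t_1-t_0}\big(1+O(e^{-S})\big).$$
By (14), $\Xi_j(t_1)=2u_j(t_1)+O(e^{-3S/2})+o(1)$, where $u_j(t_1)\asymp e^{-S}$. So $\alpha$ is within $O(e^{-S/2})+o(1)$ of the unit vector proportional to $(\Xi_j(t_0)\mathbf 1_{j\text{ full}})_j$.

The time $t_0$ does not depend on $\lambda$, and $r_k\to1$ uniformly before it. On that interval, in the time of (1), every initially active coordinate satisfies
$$w_{jk}(t)=\sigma\Big(w_{jk}(0)+\int_0^ts_j\|w_j\|\,y_kr_k\Big).$$
These equations are Lipschitz and positively homogeneous in $w$. By Grönwall's lemma, $\Xi_j(t_0)/\lambda$ has a positive limit for each full neuron. Letting $S\to\infty$ and $\delta\to0$ in (16) shows that $u^\infty$ converges. ∎

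## B The frozen regime: proof of Theorem 2

### B.1 Extreme growth rates

Condition on the signs. Let $\varsigma=\frac12(\sum_kq_k^2)^{1/2}$ and $\xi_j=(\rho_j^2-\frac12)/\varsigma$. Each $\xi_j$ is a sum of independent centred terms bounded by $C/\sqrt n$, with total variance $1$.

For such sums, the Cramér–Feller theorem (Feller, 1943) gives $\mathbb P(\xi_j>x)/\bar G(x)\to1$ uniformly on $0\le x\le C\sqrt{\ln n}$, where $\bar G$ is the standard Gaussian tail. Define $\nu$ by $|J|\bar G(\nu)=1$, so that $\nu\sim\sqrt{2\ln m}$. Put $X_j=\nu(\xi_j-\nu)$. Gaussian tail estimates give
$$|J|\,\mathbb P(X_j>x)\to e^{-x}\quad(x\in\mathbb R),\qquad|J|\,\mathbb P(X_j>-x)\le C(1+x)e^x\quad(x\ge0). \tag{18}$$
For $x>\nu^2$, the second bound follows simply from $|J|\le Ce^{\nu^2}$.

By the first limit, the points $X_j$ converge to a Poisson process of intensity $e^{-x}dx$ (Resnick, 1987, Proposition 3.21). Relabel the neurons so that $\rho_1\ge\rho_2\ge\cdots$. Then $X_1$ is tight, and $X_1-X_2$ converges in law to an almost surely positive variable.

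Choose $T$ such that $\sum_j\pi_j=1$. W.h.p. all $\rho_j^2$ equal $\frac12+o(1)$. Hence $T\sim\ell/\sqrt2$, Lemma 2 applies, and uniformly in $j$,
$$\ln\frac{\pi_j}{\pi_1}=2T(\rho_j-\rho_1)=(1+o(1))\frac{\ell\varsigma}\nu(X_j-X_1). \tag{19}$$

### B.2 First point

For the class attaining $\kappa$, we have $\ell\varsigma/\nu\ge1+\varepsilon-o(1)$. By the second bound in (18), $\mathbb E\sum_j\min(1,e^{(1+\varepsilon/2)X_j})$ is bounded. Together with (19) and the tightness of $X_1$, this shows that $1/\pi_1=\sum_j\pi_j/\pi_1$ is tight. Lemma 2 gives $u_1(T-S_0)^2\ge c\pi_1$, which proves the claim. ∎

### B.3 Second point

Let $\Delta=\ln(\pi_1/\pi_2)$. By (19) and the hypothesis on $\ell$, we have $\Delta/\ln(n\ell)\to\infty$ and $\Delta/\ell\to0$ in probability. Any fixed power of $n$, $m$ or $\ell$ is therefore $e^{o(\Delta)}$, and $\pi_1\ge\frac12$ w.h.p.

Let $A=\{k:\chi_{1k}=1\}$. A prime denotes the removal of neuron $1$ from a vector. Set $u^*=\rho_1^{1/2}$, $V^*=\rho_1^{-1/2}$ and
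$$\Psi=(u_1-u^*)^2+\sum_{k\in A}q_k\big[(V_{1k}-V^*)^2+\|V_k'\|^2\big].$$

**First step: neuron 1 fits $A$ alone.** Let $t_2=T+\Delta/4$. By Lemma 2(1), $\|u'\|$ and all $\|V'_k\|$ are at most $e^{-\Delta/5}$ on $[t_0,t_2]$. Moreover $u_1\|V_{1\cdot}\|_q\le\|\mathbf 1-r\|_q\le2$, so $u_1\le C$ by (6).

For $k\in A$, the coordinate $V_{1k}$ cannot vanish on this interval, since $r_k>0$ when it is small. Hence
$$\dot V_{1k}=u_1(1-u_1V_{1k})+O(e^{-2\Delta/5}).$$
Lemma 2(2) gives $V_{1k}(t_0)\le e^{-\Delta}$. Subtracting two of these equations shows that $|V_{1k}-V_{1l}|\le e^{-\Delta/3}$ on $[t_0,t_2]$ for $k,l\in A$. By (6), $u_1=\rho_1V_{1k}+O(e^{-\Delta/3})$, and so
$$\dot V_{1k}=-\rho_1^2V_{1k}(V_{1k}+V^*)(V_{1k}-V^*)+O(e^{-\Delta/3}).$$
Lemma 2 gives $V_{1k}(T-S_0)\asymp1$. From then on, $V_{1k}$ stays bounded below and approaches $V^*$ at a constant exponential rate, up to $O(e^{-\Delta/3})$. Thus $\Psi(t_2)\le e^{-c\Delta}$.

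**Second step: this fit persists.** While $\Psi<\min_kq_k$, all $V_{1k}$ with $k\in A$ are positive, because $V^*\geq 1$. Using (5) and $u^*V^*=1$,
$$\begin{aligned}\tfrac12\dot\Psi&=\sum_{k\in A}q_kr_k\big[(u_1-u^*)V_{1k}+(V_{1k}-V^*)u_1+\langle u',V_k'\rangle\big]\\&=\sum_{k\in A}q_k\big[-r_k^2+r_k(u_1-u^*)(V_{1k}-V^*)\big]\le\Psi^2/16 .\end{aligned}$$
This holds however large the other neurons become. Hence $\Psi\le2e^{-c\Delta}$ for a further time $e^{c\Delta}$, which exceeds $(n\ell)^3$.

By Lemma 5(2) and the speed bound in its proof, the flow converges to zero loss, and $u$ and the $V_k$ move by $o(1)$ after time $(n\ell)^3$. Thus $\Psi(\infty)=o(1)$. In particular,
$$(u_1^\infty)^2=\tfrac1{\sqrt2}+o(1),\qquad\|u_1^\infty V_{1\cdot}^\infty-\chi_1\|_q=o(1). \tag{20}$$

**Third step: the predictor.** Take the class with the larger $Y$, and set
$$f=\frac{\chi_1-\rho_1^2\mathbf 1}{\rho_1\sqrt{1-\rho_1^2}},\qquad x=\sum_{k\in I}\sqrt{q_k}\,f_kx_k.$$
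Then $\|x\|=1$ and $\langle f,\mathbf 1\rangle_q=0$, so $h^*(x)=0$.

For both classes, $\|u\|\,\|u(0)\|\le Cn^{1/4}e^{-\ell/2}=o(1)$. By (8), the other class contributes $o(Y)$ at $x$. Keeping only neuron $1$ in $\Phi$ and using (20),
$$|h_{\theta^\infty}(x)|\ge Y\big(\langle f,\chi_1\rangle_q-o(1)\big)=Y\big(\tfrac12-o(1)\big).$$
This is the bound on $\mathsf E$.

**Fourth step: the norm.** Sum the identities $\langle u^\infty,V_k^\infty\rangle=1$ over $k\notin A$ with the weights $q_k$. Cauchy–Schwarz gives
$$1-\rho_1^2\le\|(u^\infty)'\|^2\max_{j\ne1}\|\chi_j(\mathbf 1-\chi_1)\|_q ,$$
where the product is entrywise. By Hoeffding's inequality and a union bound over pairs of neurons, the maximum is at most $\frac12+o(1)$ w.h.p. Hence $\|(u^\infty)'\|^2\ge1-o(1)$. With (20), both classes satisfy $\|u^\infty\|^2\ge1+1/\sqrt2-o(1)$, which is the bound on $\mathsf N$. ∎
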